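\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\vw}{\boldsymbol{w}}
\newcommand{\vphi}{\boldsymbol{\phi}}
\newcommand{\REG}{\mathrm{REG}}
\newcommand{\CREG}{\mathrm{CREG}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\pcl}{\textsc{pcl}}
\newcommand{\rcl}{\textsc{rcl}}
\DeclareMathOperator*{\argmax}{argmax}

\title{The Price of Decomposition in Constructive Preference Elicitation\\
(and Supplementary Material)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
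\maketitle

\begin{abstract}
In part-wise preference elicitation the user improves one small part of a
configuration at a time. Published analyses of this protocol concern local
optimality. We determine, up to a factor of four, how close it can come to the
global optimum. Take any weighted network that bounds the interactions between
the basic parts, and any subset-closed family of parts that the user can handle.
Let $\kappa$ be the least weight cut by a partition into such parts. We prove
that, in the worst case over finite problems with no hard constraints across
basic parts, the minimax global regret lies between $\kappa/4$ and $\kappa$,
however many queries are asked. The lower bound needs only two known features,
but uses basic parts with large domains. We then show that a small change of
protocol removes this barrier on locally tree-like networks. Suppose that the
learner may limit each displayed basic part to two values, and that each of the
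$n$ basic parts has bounded influence on the utility. If the network has no short
cycles, a perceptron that displays $k$ basic parts at a time approaches global
regret $O(n/k)$, for factors of any arity. On regular networks of large girth and
fixed degree at least three, the original protocol has minimax regret $\Theta(n)$.
\end{abstract}

\section{Introduction}

Constructive preference elicitation builds a product, such as a training plan or
a floor layout, while learning what its recipient wants. Coactive Learning
\citep{shivaswamy2015} suits this task, because the user only has to improve the
current suggestion. When configurations are large, even this is too much to ask.
\citet{dragone2018} therefore proposed part-wise Coactive Learning, \pcl, in which
the user edits one part while the rest stays fixed.

Their analysis aims at a local optimum, a configuration that no change to a single
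part improves. They point out that global regret is hard to analyze from partial
information, although it is what their experiments measure. This leaves open what
a given decomposition costs. Bad local optima do not answer the question. A
learner is not confined to local search: it can display overlapping parts in
contexts of its own design, estimate the weights from the answers, and then
optimize globally.

We answer the question for every network and every decomposition, for finite
problems without hard constraints across basic parts. Let the network $c$ bound
how strongly any two basic parts interact. Let $\calA$ be the family of parts that
may be displayed, closed under taking subsets. Let $\kappa(c,\calA)$ be the least
weight cut by a partition of the basic parts into members of $\calA$. Our main
result (Theorem~\ref{thm:main}) is that the minimax global regret $R(c,\calA)$, in
the worst case over domains, satisfies
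\[
\tfrac14\,\kappa(c,\calA)\;\le\;R(c,\calA)\;\le\;\kappa(c,\calA).
\]
The upper bound is elementary and involves no learning: the user settles the
blocks of the best partition one after another. The lower bound is the
contribution. It says that adaptivity, overlapping parts, designed contexts and
unlimited computation together gain at most a factor of four. It holds even if the
utility has two known features and one of two known weight vectors. In the worst
case, then, local optimality is essentially the right target for \pcl, and
choosing a decomposition is a graph partitioning problem.

The hard instances give each basic part many possible values, and they exploit the
user's freedom to choose among all of them. This suggests a remedy: let the learner
limit each displayed basic part to two values. Our second result
(Theorem~\ref{thm:rcl}) is an algorithm for this protocol. It displays at most $k$
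of the $n$ basic parts at a time. If each basic part has bounded influence and the
factor graph has no short cycles, its global regret approaches $O(n/k)$, and this
rate cannot be improved in general. Factors may have any arity and domains any
size. For binary basic parts the two protocols coincide.

After reviewing earlier work, we define the model and the two algorithms in the
Method section and prove the bounds in the Analysis section. We then work out three
families of networks. The remaining proofs are in the Supplementary Material.

\section{Related Work}

Generalized additive independent (GAI) utilities are sums of factors that each
involve few attributes \citep{fishburn1967,gonzales2004}. The elicitation methods
of \citet{braziunas2005,braziunas2007} rely mostly on local queries, and use some
queries about complete outcomes to put the factors on a common scale. Our lower
bound quantifies what is lost when local improvements are the only information.

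With feedback on complete configurations, the average regret of Coactive Learning
vanishes \citep{shivaswamy2015}. For a user who returns an optimal configuration,
even the cumulative regret is bounded independently of the horizon, and recent work
has sharpened this bound \citep{cai2026,gupta2026,sakaue2026}.
\citet{goetschalckx2014} work with locally optimal complete configurations. The
closest work to ours is that of \citet{dragone2018}, from which we take the
protocol, conditional regret and conditional informativeness. They bound the
average conditional regret of \pcl\ up to an additive term that accounts for
ignored dependencies. None of these results bounds global regret under part-wise
feedback.

Optimizing block by block and paying for the cut is a classical idea
\citep{lipton1980}. It underlies the guarantees of \citet{jung2009} for local
updates in graphical models, and related guarantees are known for local optima in
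constraint optimization \citep{pearce2007,vinyals2011}. Our upper bound is an
instance of this idea. Those results concern local search on a known objective,
whereas our lower bound applies to every learner.

Graph classes that admit cheap partitions into bounded blocks are called
hyperfinite \citep{elek2007}. \citet{hutchcroft2026} show that they are the
networks on which locally communicating agents can coordinate well. Their
obstruction is limited communication, which our centralized learner does not face.
We construct utilities that are best-response equivalent in the spirit of
\citet{morris2004}, for all admissible parts at once. The construction stores
certificates at the nodes, as proof labeling schemes do \citep{korman2010}. The
analysis of our second algorithm splits a vertex into two copies, a device we
borrow from \citet{weitz2006}.

\section{Method}

\paragraph{Notation.} We write $\one[\cdot]$ for an indicator, $\|\cdot\|$ for the
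Euclidean norm and $\overline P$ for the complement of $P$. The \emph{range} of a
function is its maximum minus its minimum.

\paragraph{Setting.} The basic parts form a set $V$ of size $n$. Basic part $i$
takes values in a finite domain $\calX_i$, and the configurations are
$\calX=\prod_i\calX_i$. Hard constraints within a basic part are absorbed into
$\calX_i$. We do not consider hard constraints between basic parts. The user has a
utility $u(x)=\inner{\vw^*}{\vphi(x)}$ with known features $\vphi$ and unknown
weights $\vw^*$. The global regret of $x$ is $\REG(x)=\max_y u(y)-u(x)$.

\paragraph{Parts.} A part is a set $P\subseteq V$, and $y_P\circ x_{\overline P}$
denotes the configuration that follows $y$ on $P$ and $x$ elsewhere. The designer
fixes a family $\calA$ of \emph{admissible} parts. It contains all singletons and is
closed under subsets, since some of the displayed basic parts can always be frozen.
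The main example is the family $\calA_k$ of all parts of size at most $k$.

A \emph{query} is a pair $(P,x)$ with $P\in\calA$ and $x\in\calX$. Its
\emph{options} are the configurations $y_P\circ x_{\overline P}$. The conditional
regret $\CREG_P(x)$ is the utility of the best option minus $u(x)$. For
$\alpha\in(0,1]$, an \emph{$\alpha$-informative} user returns an option $\hat x$ with
\begin{equation}\label{eq:alpha}
u(\hat x)-u(x)\ge\alpha\,\CREG_P(x),
\end{equation}
and returns $x$ itself if $\CREG_P(x)=0$.

\paragraph{Networks.} A \emph{network} assigns a weight $c_{ij}\ge0$ to each
unordered pair of distinct basic parts. Its \emph{edges} are the pairs of positive
weight. We write $c(F)$ for the weight of an edge set $F$, $c(A,B)$ for the weight
between disjoint parts $A$ and $B$, and $\partial Q$ for the set of edges with
exactly one endpoint in $Q$. A utility \emph{conforms} to $c$ if
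\begin{equation}\label{eq:conform}
\bigl|u(x)-u(x^{i\leftarrow a})-u(x^{j\leftarrow b})
 +u(x^{i\leftarrow a,\,j\leftarrow b})\bigr|\le c_{ij}
\end{equation}
for all $x$, all $i\ne j$, and all $a\in\calX_i$ and $b\in\calX_j$. Superscripts
denote replacement of values. Thus $c$ is a weighted GAI network. A sum of factors
conforms whenever $c_{ij}$ is at least twice the total range of the factors that
involve both $i$ and $j$. Global features are allowed.

The \emph{partition cost} is
\[
\kappa(c,\calA)=\min\Bigl\{\textstyle\sum_{a<b}c(P_a,P_b)\;:\;
P_1,\dots,P_s\in\calA\text{ partition }V\Bigr\}.
\]

\paragraph{Minimax regret.} A \emph{learner} asks finitely many queries and then
outputs a configuration. It may be adaptive, randomized and computationally
unbounded. We define
\[
R(c,\calA)=\sup_{\calX}\;\inf_{\text{learner}}\;\sup_{u,\ \text{user}}\;
\mathbb E\,\REG(\text{output}),
\]
where $u$ ranges over the utilities on $\calX$ that conform to $c$, and the user is
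$\alpha$-informative for $u$. The learner is chosen after the domains, so it has
time to ask every possible query. Our bounds on $R$ hold for every $\alpha$.

\paragraph{The sweep algorithm.} Take a partition $P_1,\dots,P_s$ of cost $\kappa$
and any initial configuration $x$. For $j=1,\dots,s$, repeatedly ask $(P_j,x)$ and
replace $x$ by the answer, until the user makes no change. Then output $x$.

\paragraph{Restricted queries.} A \emph{restricted query} also gives a \emph{menu}
of at most two values for each $i\in P$. Its options are those that respect the
menus, and the displayed configuration is one of them. Conditional regret and
Eq.~\ref{eq:alpha} now refer to these options. We write $\CREG_q(z)$ for the
conditional regret of option $z$ in a restricted query $q$.

For this protocol we use a known family $\calE$ of \emph{scopes} $e\subseteq V$, such
that every feature depends only on the basic parts in one scope. Then
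$u=\sum_{e\in\calE}u_e$, where the factor $u_e$ depends only on $x_e$. The
\emph{factor graph} joins each basic part to the scopes that contain it. Two basic
parts are \emph{adjacent} if they share a scope.

Fix $k\ge1$. The list $\calQ$ contains one restricted query for every connected part
$P$ with $|P|\le k$, every choice of menus, and every assignment to the basic parts
outside $P$ that are adjacent to $P$. All other basic parts take default values. Let
$N=|\calQ|$. We have $N=O(n)$ if $k$, the domains, the scope sizes and the number of
scopes per basic part are bounded. Let $\Phi$ bound $\|\vphi(z)-\vphi(z')\|$ for any
two options $z,z'$ of the same query in $\calQ$.

\begin{algorithm}[t]
\caption{Restricted Coactive Learning (\rcl). Ties are broken in one fixed
lexicographic order on $\calX$.}\label{alg:rcl}
\begin{algorithmic}[1]
\State $\vw^1\gets0$
\For{$t=1,\dots,T$}
  \For{$q\in\calQ$}
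    \State Display the option $z^t_q$ of $q$ that maximizes $\inner{\vw^t}{\vphi(\cdot)}$
    \State Receive the improvement $\hat z^t_q$
  \EndFor
  \State $\vw^{t+1}\gets\vw^t+\sum_{q\in\calQ}\bigl(\vphi(\hat z^t_q)-\vphi(z^t_q)\bigr)$
\EndFor
\State Draw $t$ uniformly from $\{1,\dots,T\}$
\State \Return $\argmax_{x\in\calX}\inner{\vw^t}{\vphi(x)}$
\end{algorithmic}
\end{algorithm}

\paragraph{The \rcl\ algorithm.} Algorithm~\ref{alg:rcl} runs a perceptron over the
list $\calQ$. Inference is part-wise throughout the interaction. One global
inference is made at the end, and it may be computationally hard.

\section{Analysis}

We first treat the original protocol, and then restricted queries. We abbreviate
$\kappa(c,\calA)$ to $\kappa$.

\paragraph{Upper bound.} Changing the context has a limited effect on the value of a
local change.

\begin{lem}\label{lem:context}
Let $u$ conform to $c$, and let $A,B\subseteq V$ be disjoint. If $x$ and $x'$ agree
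outside $B$, then for every $y$,
\[
u(y_A\circ x'_{\overline A})-u(x')\le u(y_A\circ x_{\overline A})-u(x)+c(A,B).
\]
\end{lem}
\begin{proof}
Change the basic parts of $A$ one at a time, and likewise those of $B$. The
difference between the two gains telescopes into one term of the form in
Eq.~\ref{eq:conform} for each pair $(i,j)\in A\times B$.
\end{proof}

\begin{prop}\label{prop:upper}
If $u$ conforms to $c$, the sweep algorithm stops and has regret at most $\kappa$.
Any $x$ with $\CREG_P(x)=0$ for all $P\in\calA$ also has regret at most $\kappa$.
\end{prop}
\begin{proof}
Every change strictly increases the utility, so the sweep stops. Let $x^j$ be the
configuration when block $P_j$ is finished, $x$ the output and $x^*$ a global
optimum. Let $z^j$ follow $x$ on $P_1,\dots,P_j$ and $x^*$ elsewhere. Then $z^j$ and
$x^j$ agree on $P_1,\dots,P_j$, and $z^{j-1}$ arises from $z^j$ by changing $P_j$
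only. By Lemma~\ref{lem:context},
\[
u(z^{j-1})-u(z^j)\le\CREG_{P_j}(x^j)+\textstyle\sum_{b>j}c(P_j,P_b).
\]
The conditional regrets are zero. Summing over $j$ gives $u(x^*)-u(x)\le\kappa$. For
the second claim, take $x^j=x$ for every $j$.
\end{proof}

The same proof shows that the sweep can be cut short. After $m$ queries on a block,
its conditional regret has shrunk by a factor of at least $(1-\alpha)^m$, and the
remaining conditional regrets are simply added to $\kappa$.

\paragraph{Lower bound.} Call a set of utilities \emph{indistinguishable} if in every
query they all have the same set of best options.

\begin{lem}\label{lem:indist}
Let $u_1,\dots,u_m$ be indistinguishable, and suppose that every configuration has
average regret at least $\gamma$ over them. Then every learner has expected regret
at least $\gamma$ for some $u_r$ and some $1$-informative user. This holds for either
type of query.
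\end{lem}
\begin{proof}
Let the user return the displayed option if it is among the best, and otherwise the
first best option in a fixed order. This rule is $1$-informative for every $u_r$ and
does not depend on $r$. So the output has the same distribution for all $r$. Now
average over $r$.
\end{proof}

We construct two features that conflict globally but never locally. Informally, two
accounts must jointly pay for the cut of an admissible partition, and each feature
measures the bill of one account. The agreements about who pays are stored in the
basic parts.

A \emph{contract} is a pair $(Q,\pi)$. Here $Q\in\calA$ is nonempty and connected in
the network, and $\pi:\partial Q\to\{1,2\}$ names a payer for each boundary edge. A
\emph{ledger} $L=(L_i)_{i\in V}$ gives each basic part $i$ a set $L_i$ of contracts
$(Q,\pi)$ with $i\in Q$.

For $r\in\{1,2\}$, the ledger $L$ \emph{charges} an edge $e$ to account $r$ if we can
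write $e=\{i,j\}$ and find $(Q,\pi)\in L_i$ such that
\begin{itemize}
\item[(a)] $j\notin Q$ and $\pi(e)=r$, or
\item[(b)] $j\in Q$ and $(Q,\pi)\notin L_j$.
\end{itemize}
Let $F_r(L)$ be the set of these edges. Whether $\{i,j\}\in F_r(L)$ depends only on
$L_i$ and $L_j$.

The domain $\calX_i$ consists of the pairs $(L^1_i,L^2_i)$ of such sets of contracts
for which
\begin{equation}\label{eq:shared}
L^1_i\cap L^2_i\ne\varnothing .
\end{equation}
A configuration is thus a pair of ledgers $x=(L^1,L^2)$ that share a contract at every
basic part. The two features are
\[
\phi_r(x)=-\tfrac12\,c\bigl(F_r(L^r)\bigr),\qquad r=1,2.
\]
Each is a sum of one term per edge $\{i,j\}$, with values in $\{0,-c_{ij}/2\}$. Hence
both features conform to $c$, and so do their convex combinations.

\begin{lem}\label{lem:spread}
Let $L^1,L^2$ be any ledgers, let $(Q,\pi)\in L^1_i\cap L^2_i$, and let $e=\{i,j\}$ be
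an edge outside $F_1(L^1)\cup F_2(L^2)$. Then $j\in Q$ and
$(Q,\pi)\in L^1_j\cap L^2_j$.
\end{lem}
\begin{proof}
If $j\notin Q$, rule (a) puts $e$ in $F_r(L^r)$ for $r=\pi(e)$. So $j\in Q$. If the
contract were missing from $L^r_j$, rule (b) would put $e$ in $F_r(L^r)$.
\end{proof}

\begin{lem}[Global conflict]\label{lem:global}
Every configuration has $\phi_1+\phi_2\le-\kappa/2$. The values $(0,-\kappa/2)$ and
$(-\kappa/2,0)$ of $(\phi_1,\phi_2)$ are both attained.
\end{lem}
\begin{proof}
Delete the edges of $F=F_1(L^1)\cup F_2(L^2)$ and consider a connected component $K$ of
what remains. By Eq.~\ref{eq:shared}, any chosen member of $K$ holds some contract
$(Q,\pi)$ in both ledgers. By Lemma~\ref{lem:spread} this contract spreads to all of
$K$, so $K\subseteq Q$ and $K\in\calA$. The components therefore form an admissible
partition that cuts only edges of $F$. Hence $c(F)\ge\kappa$, which gives the first
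claim.

Now take a partition of cost $\kappa$. Splitting its blocks into components does not
change the cost, so assume that they are connected. Let every member of a block $Q$
hold only the contract $(Q,\pi\equiv2)$, in both ledgers. Then $F_1$ is empty and $F_2$
is the cut. The other value is symmetric.
\end{proof}

\begin{lem}[Local agreement]\label{lem:local}
Every query $(P,x)$ has an option that maximizes $\phi_1$ and $\phi_2$ simultaneously
over all its options.
\end{lem}
\begin{proof}
Let $x=(L^1,L^2)$. For each $r$ separately, choose a ledger $M^r$ that minimizes
$c(F_r(M^r))$ among all ledgers that agree with $L^r$ outside $P$. No option has a
larger value of $\phi_r$ than $-\frac12c(F_r(M^r))$. The pair $(M^1,M^2)$ may violate
Eq.~\ref{eq:shared}, and we repair it at no cost.

Let $U=\{i:M^1_i\cap M^2_i=\varnothing\}$. Since $x$ satisfies Eq.~\ref{eq:shared}, we
have $U\subseteq P$. So every connected component $Q$ of $U$ is admissible. An edge
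$e\in\partial Q$ joins a basic part outside $U$, which has a shared contract, to one in
$U$, which has none. By Lemma~\ref{lem:spread}, $e\in F_r(M^r)$ for some $r$. Let
$\pi_Q(e)$ be such an $r$.

For each component $Q$, add the contract $(Q,\pi_Q)$ to both ledgers at every member of
$Q$. Under rule (a), the added contracts charge account $r$ only for edges that were
already in $F_r(M^r)$. Under rule (b) they charge nothing, since all of $Q$ holds them.
The additions cannot make an existing entry charge a new edge. Thus neither set $F_r$
grows. The new pair satisfies Eq.~\ref{eq:shared} and equals $x$ outside $P$, so it is
the required option.
\end{proof}

\begin{thm}\label{thm:main}
For every network $c$, every admissible family $\calA$ and every $\alpha\in(0,1]$,
\[
\tfrac14\,\kappa(c,\calA)\le R(c,\calA)\le\kappa(c,\calA).
\]
Moreover, there is a finite problem with two known features, each a sum of terms on the
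edges of $c$, with the following property. For every $\varepsilon\in(0,\frac12)$, every
learner has expected regret at least $(1-2\varepsilon)\kappa/4$ against a
$1$-informative user whose weights are $(1-\varepsilon,\varepsilon)$ or
$(\varepsilon,1-\varepsilon)$.
\end{thm}
\begin{proof}
The upper bound is Proposition~\ref{prop:upper}. For the lower bound, let
$u_1=(1-\varepsilon)\phi_1+\varepsilon\phi_2$ and
$u_2=\varepsilon\phi_1+(1-\varepsilon)\phi_2$. Both conform to $c$.

By Lemma~\ref{lem:local}, the best options of a query under any positive weights are
exactly those that maximize both features. So $u_1$ and $u_2$ are indistinguishable. By
Lemma~\ref{lem:global}, $\max u_r\ge-\varepsilon\kappa/2$ for both $r$, while
$u_1+u_2\le-\kappa/2$ everywhere. The two regrets of any configuration therefore sum to
at least $(1-2\varepsilon)\kappa/2$. Apply Lemma~\ref{lem:indist}, and let
$\varepsilon\to0$ to bound $R$.
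\end{proof}

In this problem the user is perfectly rational, yet her answers are the same for all
positive weights. The domains are large. However, if admissible parts have at most $k$
members and the network has maximum degree $\Delta$, their size is bounded in terms of
$k$ and $\Delta$ alone, because contracts are connected.

When only basic parts are displayed, as in \pcl, the minimax regret can be found
exactly. In particular, the upper constant in Theorem~\ref{thm:main} is sharp.

\begin{prop}\label{prop:single}
For every network, $R(c,\calA_1)=\kappa(c,\calA_1)=\sum_{i<j}c_{ij}$.
\end{prop}

The proof is in the Supplementary Material.

\paragraph{Restricted queries.} The repair in Lemma~\ref{lem:local} requires a fresh
contract to be available, and a menu can withhold it. We now show that menus help in
general, not only on that example. The key is that global optimality, even in a network
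with cycles, always has a certificate in the shape of a forest.

Let $W\subseteq V$, and consider set functions $f(Y)=\sum_{e\in\calE}f_e(Y\cap e)$ for
$Y\subseteq W$. A \emph{schedule} $\sigma$ splits each set $e\cap W$ into an ordered list
of nonempty \emph{cells}. Cells of different scopes count as different. For a cell $C$ of
$e$, let $B_C$ be the union of the earlier cells of $e$, and put
\[
t^f_C(Y)=f_e\bigl(B_C\cup(Y\cap C)\bigr)-f_e(B_C),\qquad
f^\sigma(Y)=\sum_C t^f_C(Y).
\]
The terms of each scope telescope, so for every $f$ and every $\sigma$,
\begin{equation}\label{eq:telescope}
f^\sigma(W)=f(W)-f(\varnothing).
\end{equation}
The \emph{cell graph} joins each element of $W$ to the cells that contain it.

\begin{lem}[Forest certificate]\label{lem:forest}
If $\varnothing$ maximizes $g$, there is a schedule $\sigma$ whose cell graph is a forest
and for which $g^\sigma(Y)\le0$ for all $Y\subseteq W$.
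\end{lem}
\begin{proof}
The schedule that splits nothing has $g^\sigma=g-g(\varnothing)\le0$. Among the schedules
with $g^\sigma\le0$, take one with the most cells. Suppose that its cell graph has a
cycle, and let $v$ and $C_0$ be an element and a cell that are adjacent on it.

Replace $v$ by a new element $v'$ in the cell $C_0$ only. The sum that defines $g^\sigma$
becomes a function $G$ on the subsets of $W\cup\{v'\}$, in which the term of $C_0$ reads
$v'$ in place of $v$. We have $G\le0$ on every set that contains both or neither of $v$
and $v'$. Let $Z$ maximize $G$ among the sets that contain $v'$ but not $v$.

Replace every cell $C$ by $C\cap Z$ followed by $C\setminus Z$, drop empty cells, and
rename $v'$ back to $v$. Call the resulting schedule $\sigma'$. For $Y\subseteq W$, let
$\hat Y=Y\cup\{v'\}$ if $v\in Y$, and $\hat Y=Y$ otherwise. The two halves of $C$
contribute $t^g_C(\hat Y\cap Z)$ and $t^g_C(\hat Y\cup Z)-t^g_C(Z)$. Therefore
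\[
g^{\sigma'}(Y)=G(\hat Y\cap Z)+G(\hat Y\cup Z)-G(Z).
\]
One of the sets $\hat Y\cap Z$ and $\hat Y\cup Z$ contains $v'$ but not $v$, so its value
is at most $G(Z)$. The other contains both or neither, so its value is at most $0$. Hence
$g^{\sigma'}\le0$.

The cycle became a path from $v'\in Z$ to $v\notin Z$. Some cell on this path meets both
$Z$ and its complement, so $\sigma'$ has more cells than $\sigma$. This is a contradiction.
\end{proof}

Call a cycle of the factor graph \emph{short} if it passes through at most $k+1$ basic
parts. Let $\tau$ be the least number of basic parts that meet all short cycles. Say that
$u$ has \emph{influence at most $D$} if, for every $i$, the ranges of the factors $u_e$
with $i\in e$ sum to at most $D$.

\begin{lem}\label{lem:transfer}
Let $u$ have influence at most $D$, and let $\vw$ be any weight vector. Let $x$ maximize
$\inner{\vw}{\vphi(\cdot)}$ over $\calX$, and let $z_q$ maximize it over the options of
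$q$, with ties broken as in Algorithm~\ref{alg:rcl}. Then
\[
\REG(x)\le D\Bigl(\tau+\frac{4n}{k}\Bigr)+\sum_{q\in\calQ}\CREG_q(z_q).
\]
\end{lem}
\begin{proof}[Proof sketch]
Apply Lemma~\ref{lem:forest} to the learner's utility, on the basic parts where $x$ differs
from the user's optimum. Cut the forest into pieces of size at most $k$, at a cost of
$4Dn/k$. Away from short cycles, each piece corresponds to a query in $\calQ$ in which the
learner displays the values of $x$. By Eq.~\ref{eq:telescope}, the user's global gain is
bounded by her gains in these queries plus the cost of cutting. The complete proof is in
the Supplementary Material.
\end{proof}

\begin{thm}\label{thm:rcl}
Let the user's utility have influence at most $D$, and let her be $\alpha$-informative on
restricted queries. After $NT$ queries on at most $k$ basic parts each, the output of \rcl\
satisfies
\[
\mathbb E\,\REG\le D\Bigl(\tau+\frac{4n}{k}\Bigr)
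 +\frac{N\Phi\,\|\vw^*\|}{\alpha\sqrt T}.
\]
\end{thm}
\begin{proof}
We use the perceptron argument of \citet{shivaswamy2015}. Since $z^t_q$ is optimal for
$\vw^t$, the update in round $t$ has nonpositive inner product with $\vw^t$. Its norm is at
most $N\Phi$. Hence $\|\vw^{T+1}\|\le N\Phi\sqrt T$. By Eq.~\ref{eq:alpha} and the
Cauchy--Schwarz inequality,
\[
\alpha\sum_{t=1}^T\sum_{q\in\calQ}\CREG_q(z^t_q)\le\inner{\vw^*}{\vw^{T+1}}
\le N\Phi\,\|\vw^*\|\sqrt T.
\]
Apply Lemma~\ref{lem:transfer} to each $\vw^t$ and average over $t$.
\end{proof}

The term of order $n/k$ is necessary, as we show in the Supplementary Material.

\begin{prop}\label{prop:paths}
If $k+1$ divides $n$, there is a problem with binary basic parts and an acyclic factor graph
on which every learner that displays at most $k$ basic parts has expected regret at least
$n/(4(k+1))$, for some utility of influence at most $2$.
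\end{prop}

\section{Case Analysis}

We apply the bounds to three families of networks, with unit edge weights and
$\calA=\calA_k$.

\paragraph{Chains.} In a plan where each day interacts with the next, the network is a path.
Here $\kappa=\lceil n/k\rceil-1$. For $k<n$ the minimax regret is thus $\Theta(n/k)$, and
doubling the length of the displayed window roughly halves it.

\paragraph{Grids.} Let the network be a $d$-dimensional grid with equal sides, and let
$k\le n/2$. Cutting it into boxes of side at most $\lfloor k^{1/d}\rfloor$ gives
$\kappa\le dn/\lfloor k^{1/d}\rfloor$. By the edge-isoperimetric inequality of
\citet{bollobas1991}, every set $A$ of at most $n/2$ vertices has at least $|A|^{1-1/d}$
boundary edges. Summing over the blocks gives $\kappa\ge n/(2k^{1/d})$. For fixed $d$ the
minimax regret is therefore $\Theta(n/k^{1/d})$. In a planar layout, parts must become about
four times larger to halve the regret, whatever their shape.

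\paragraph{Locally tree-like networks.} Let the network be $d$-regular, with $d\ge3$ and girth
greater than $k+1$. Every admissible part induces a forest, so $\kappa\ge dn/2-n$ and
\[
R\ge(d-2)\,n/8 .
\]
This bound does not decrease with $k$. The utilities that witness it have one factor of range
at most $1/2$ per edge, so $D=d/2$ and $\tau=0$. On these very problems, the regret bound of
\rcl\ tends to $2dn/k$. Offering the user fewer options thus reduces the regret by a factor of
order $k$.

\medskip
More generally, a class of graphs is \emph{hyperfinite} if for every $\varepsilon>0$ there is a
$k$ such that each $n$-vertex member splits into components of size at most $k$ after deleting
at most $\varepsilon n$ edges. Theorem~\ref{thm:main} immediately gives the following.

\begin{cor}
For a class of unit-weight networks, $\sup_c R(c,\calA_k)/n$ tends to zero as $k\to\infty$ if
and only if the class is hyperfinite.
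\end{cor}

\section{Conclusion}

For finite problems without hard constraints across basic parts, the worst-case cost of
part-wise improvement feedback is the cost of the best admissible partition, up to a factor of
four. This holds for each network and each admissible family separately. It also shows that no
learner can do much better in the worst case than reach a local optimum. With two-valued menus
the picture changes: on networks with few short cycles, a perceptron attains a global guarantee
that no partition provides.

Several questions are not settled here. We have not determined the exact constant for parts
larger than singletons. Theorem~\ref{thm:main} does not describe the regret when the domains
stay small while the parts grow, and Theorem~\ref{thm:rcl} says little about networks with many
short cycles. Hard constraints across basic parts would require new upper bounds.

\begin{thebibliography}{99}

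\bibitem[Bollob\'as and Leader(1991)]{bollobas1991}
Bollob\'as, B., and Leader, I. 1991. Edge-isoperimetric inequalities in the grid.
\emph{Combinatorica} 11(4):299--314.

\bibitem[Braziunas and Boutilier(2005)]{braziunas2005}
Braziunas, D., and Boutilier, C. 2005. Local utility elicitation in GAI models. In \emph{UAI}.

\bibitem[Braziunas and Boutilier(2007)]{braziunas2007}
Braziunas, D., and Boutilier, C. 2007. Minimax regret based elicitation of generalized additive
utilities. In \emph{UAI}.

\bibitem[Cai et~al.(2026)]{cai2026}
Cai, Y.; Gupta, A.; Gupta, V.; et al. 2026. Efficient online inverse optimization with $O(d)$
regret. arXiv:2609.13440.

\bibitem[Dragone et~al.(2018)]{dragone2018}
Dragone, P.; Teso, S.; Kumar, M.; and Passerini, A. 2018. Decomposition strategies for
constructive preference elicitation. In \emph{AAAI}. arXiv:1711.08247.

\bibitem[Elek(2007)]{elek2007}
Elek, G. 2007. The combinatorial cost. \emph{L'Enseignement Math\'ematique} 53.

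\bibitem[Fishburn(1967)]{fishburn1967}
Fishburn, P.~C. 1967. Interdependence and additivity in multivariate, unidimensional expected
utility theory. \emph{International Economic Review} 8(3):335--342.

\bibitem[Goetschalckx et~al.(2014)]{goetschalckx2014}
Goetschalckx, R.; Fern, A.; and Tadepalli, P. 2014. Coactive learning for locally optimal
problem solving. In \emph{AAAI}.

\bibitem[Gonzales and Perny(2004)]{gonzales2004}
Gonzales, C., and Perny, P. 2004. GAI networks for utility elicitation. In \emph{KR}.

\bibitem[Gupta et~al.(2026)]{gupta2026}
Gupta, A.; Guruganesh, G.; Lin, H.; Mirrokni, V.; Paes Leme, R.; and Woodruff, D.~P. 2026.
Optimal and efficient online inverse optimization. arXiv:2610.08735.

\bibitem[Hutchcroft et~al.(2026)]{hutchcroft2026}
Hutchcroft, T.; Rospuskova, O.; and Tamuz, O. 2026. Local coordination and the geometry of
social networks. arXiv:2602.12571.

\bibitem[Jung et~al.(2009)]{jung2009}
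Jung, K.; Kohli, P.; and Shah, D. 2009. Local rules for global MAP: When do they work? In
\emph{NIPS}.

\bibitem[Korman et~al.(2010)]{korman2010}
Korman, A.; Kutten, S.; and Peleg, D. 2010. Proof labeling schemes. \emph{Distributed
Computing} 22(4):215--233.

\bibitem[Lipton and Tarjan(1980)]{lipton1980}
Lipton, R.~J., and Tarjan, R.~E. 1980. Applications of a planar separator theorem. \emph{SIAM
Journal on Computing} 9(3):615--627.

\bibitem[Morris and Ui(2004)]{morris2004}
Morris, S., and Ui, T. 2004. Best response equivalence. \emph{Games and Economic Behavior}
49(2):260--287.

\bibitem[Pearce and Tambe(2007)]{pearce2007}
Pearce, J.~P., and Tambe, M. 2007. Quality guarantees on $k$-optimal solutions for distributed
constraint optimization problems. In \emph{IJCAI}.

\bibitem[Sakaue(2026)]{sakaue2026}
Sakaue, S. 2026. Tight regret bound for online inverse linear optimization via multiscale matrix
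weights. arXiv:2609.26978.

\bibitem[Shivaswamy and Joachims(2015)]{shivaswamy2015}
Shivaswamy, P., and Joachims, T. 2015. Coactive learning. \emph{JAIR} 53:1--40.

\bibitem[Vinyals et~al.(2011)]{vinyals2011}
Vinyals, M.; Shieh, E.; Cerquides, J.; Rodriguez-Aguilar, J.~A.; Yin, Z.; Tambe, M.; and
Bowring, E. 2011. Quality guarantees for region optimal DCOP algorithms. In \emph{AAMAS}.

\bibitem[Weitz(2006)]{weitz2006}
Weitz, D. 2006. Counting independent sets up to the tree threshold. In \emph{STOC}.

\end{thebibliography}

\section{Supplementary Material}

\subsection{Proof of Proposition~\ref{prop:single}}

The only admissible partition cuts every edge, and Proposition~\ref{prop:upper} gives
$R\le\kappa$. For the converse, fix an integer $m$ and $\varepsilon\in(0,\frac12)$. For every
edge $e=\{i,j\}$, give basic part $i$ a coordinate $s_{e,i}$ and basic part $j$ a coordinate
$s_{e,j}$, both with values in $\{1,\dots,m\}$. For $r=1,\dots,m$ let
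\[
u_r=\sum_{e=\{i,j\}}c_{ij}\Bigl(\varepsilon\,\one[s_{e,i}=s_{e,j}]
 +(1-2\varepsilon)\,\one[s_{e,i}=r]\,\one[s_{e,j}=r]\Bigr).
\]
The left side of Eq.~\ref{eq:conform} is at most $c_{ij}(2\varepsilon+1-2\varepsilon)=c_{ij}$, so
$u_r$ conforms to $c$.

For every $r$, the unique best option for a single basic part copies the opposite coordinate on
each of its edges. The utilities are therefore indistinguishable. Each has maximum
$(1-\varepsilon)\kappa$, while their average is at most $(\varepsilon+1/m)\kappa$ at every
configuration. Lemma~\ref{lem:indist} gives $R\ge(1-2\varepsilon-1/m)\kappa$. Let
$\varepsilon\to0$ and $m\to\infty$. \qed

\subsection{Proof of Lemma~\ref{lem:transfer}}

\paragraph{Reduction to set functions.} Lexicographic tie-breaking amounts to adding small terms
to $\inner{\vw}{\vphi(\cdot)}$ that each depend on one basic part. Let $g$ be the resulting
utility. It takes distinct values on distinct configurations, and $x$ and the $z_q$ are its
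maximizers. Add any missing singletons to $\calE$, with zero factors for $u$. This creates no
cycles and changes neither $D$ nor $\calQ$.

Let $x^*$ maximize $u$. Choose $\tau$ basic parts that meet all short cycles, and obtain $x^\circ$
from $x^*$ by giving them their values in $x$. Then $u(x^\circ)\ge u(x^*)-D\tau$. Let $W$ be the
set on which $x^\circ$ and $x$ differ. No short cycle has all its basic parts in $W$.

Identify $Y\subseteq W$ with the configuration $x^\circ_Y\circ x_{\overline Y}$. Then $g$ and $u$
become set functions, and $\varnothing$ maximizes $g$. Let $\sigma$ be the schedule given by
Lemma~\ref{lem:forest}. By Eq.~\ref{eq:telescope},
\begin{equation}\label{eq:reduce}
\REG(x)\le D\tau+u^\sigma(W).
\end{equation}

\paragraph{Cutting the forest.} A \emph{piece} is a nonempty set $S\subseteq W$ with $|S|\le k$
such that $S$ and the cells that meet it induce a connected subgraph of the cell graph. We claim
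that every $W'\subseteq W$ contains disjoint pieces $S_1,\dots,S_p$ with
\begin{equation}\label{eq:cut}
u^\sigma(W')\le\sum_{a=1}^p u^\sigma(S_a)+\frac{4D}{k}\,|W'|.
\end{equation}

We use three facts, which hold because $t^u_C$ vanishes on sets that miss $C$ and has range at
most that of the corresponding factor of $u$.
\begin{itemize}
\item Removing one element from a set changes $u^\sigma$ by at most $D$.
\item If no cell meets both of two disjoint sets $A$ and $B$, then
$u^\sigma(A\cup B)=u^\sigma(A)+u^\sigma(B)$.
\item If exactly one cell $C$ meets both, then $u^\sigma(A\cup B)-u^\sigma(A)-u^\sigma(B)$ equals
$t^u_C(A\cup B)+t^u_C(\varnothing)-t^u_C(A)-t^u_C(B)$, which is at most $2D$.
\end{itemize}

We prove the claim by induction on $|W'|$. Consider the forest induced by $W'$ and the cells that
meet it. If every component has at most $k$ elements of $W'$, take the components as pieces.
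Otherwise, root a larger component and take a deepest node whose subtree has more than $k$
elements. The subtree of each of its children has at most $k$ elements.

If this node is an element, remove it at a cost of $D$. The subtrees of its children give pieces,
when they contain any elements. These pieces share no cell with each other or with the remaining
elements. More than $k$ elements have been dealt with.

If this node is a cell, choose some of its children whose subtrees have in total more than $k/2$
and at most $k$ elements. Either one child suffices, or all subtrees have at most $k/2$ elements
and can be collected one at a time. These elements form a piece that shares at most this one cell
with the rest. Separating it costs at most $2D$.

In both cases the cost is at most $4D/k$ per element dealt with. Applying the induction hypothesis
to the remaining elements proves Eq.~\ref{eq:cut}.

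\paragraph{Pieces are queries.} Fix a piece $S$. It is a connected part, and it has two further
properties.

First, at most one cell of each scope meets $S$. Otherwise, among the pairs of distinct cells that
have the same scope and meet $S$, take one joined by a shortest path through $S$ and the cells
meeting it. By minimality, the other cells on this path have distinct scopes, different from that
of its ends. The path contains at least two elements, since cells of one scope are disjoint. It
therefore gives a cycle of the factor graph through at most $k$ elements of $W$, which is
impossible.

Second, each $j\in W\setminus S$ lies in at most one scope that meets $S$. Otherwise, a path through
$S$ between two such scopes would close up at $j$ into a cycle through at most $k+1$ elements of $W$.

We can now define a query $q\in\calQ$ on $S$. Give each $i\in S$ the menu $\{x_i,x^\circ_i\}$. A
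basic part $j\notin S$ adjacent to $S$ takes the value $x^\circ_j$ if $j\in B_C$ for some cell $C$
that meets $S$, and the value $x_j$ otherwise. For $Y\subseteq S$, let $z[Y]$ be the option that
takes the values of $x^\circ$ on $Y$ and those of $x$ on $S\setminus Y$.

Let $e$ be a scope that meets $S$, and let $C$ be its unique cell that meets $S$. By the second
property, the basic parts of $e$ at which $z[Y]$ differs from $x$ are exactly those in
$B_C\cup(Y\cap C)$. Factors whose scope misses $S$ are constant over the options. Hence, for $f=g$
and for $f=u$,
\[
f(z[Y])-f(z[\varnothing])=f^\sigma(Y)\qquad\text{for all }Y\subseteq S.
\]
Since $g^\sigma\le0$ and $g$ has no ties, $z_q=z[\varnothing]$. It follows that
\[
u^\sigma(S)=u(z[S])-u(z_q)\le\CREG_q(z_q).
\]
Different pieces give different queries, and all conditional regrets are nonnegative. Combining this
with Eq.~\ref{eq:reduce}, and with Eq.~\ref{eq:cut} for $W'=W$, proves the lemma. \qed

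\subsection{Proof of Proposition~\ref{prop:paths}}

Take $n/(k+1)$ disjoint paths, each with binary basic parts $y_0,\dots,y_k$. Each path contributes
\[
\sum_{i=1}^k\one[y_{i-1}=y_i]+a\,y_0-b\,y_k
\]
to the utility. For $u_1$ we set $(a,b)=(\frac34,\frac14)$, and for $u_2$ we set
$(a,b)=(\frac14,\frac34)$. Both have influence at most $2$.

A query on at most $k$ basic parts, with or without menus, splits into independent problems on
intervals. No interval contains both ends of a path. Up to a constant, the objective on an interval
is an integer, an integer plus $a\,y_0$, or an integer minus $b\,y_k$. Its maximizers are the same
for all $a,b\in(0,1)$. So $u_1$ and $u_2$ are indistinguishable.

On one path, $u_1$ attains $k+\frac12$ and $u_2$ attains $k$. Their sum is $2k$ on the two constant
assignments and at most $2k-1$ on all others. The average regret is therefore at least $\frac14$ per
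path, and Lemma~\ref{lem:indist} completes the proof. \qed

\end{document}
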